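\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round,comma]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bw}{\boldsymbol{\omega}}
\newcommand{\bR}{\boldsymbol{\mathcal{R}}}
\newcommand{\eps}{\varepsilon}

\title{A Second-Moment Proof of the Asymptotic Theory for\\
Divide-and-Conquer by Quantile-Matched Composite}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Lin (2022) estimate a regression function by a weighted sum of local
linear quantile estimators computed on many data batches. Their main theorem,
an asymptotic representation followed by a normal limit, rests on a uniform
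Bahadur representation whose proof uses bracketing entropy. This paper gives a
short, self-contained proof. We redraw the few observations that lie in a thin
strip around the population quantile line. This hardly moves the linear
approximation of the estimator, but makes it independent of the local
fluctuations of the score. By convexity, it then suffices to apply Chebyshev's
inequality at four points. No covering argument, maximal inequality or
exponential inequality is used, and the logarithm disappears from the
remainder. The centering and variance in the original normal limit are not
correct for every admissible bandwidth. We prove a limit that holds for all of
them, and deduce the original one in every case in which it is true.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Problem setup and article frame}

In the divide-and-conquer (DC) method of \citet{CL}, each of $m$ machines fits
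local linear quantile regressions at its own quantile levels. The fits are
added with weights that cancel the bias caused by an asymmetric error
distribution. The theory of the method follows from their Theorem~1, which
writes the global estimator as the regression function plus a bias, a sum of
independent scores and a remainder.

The difficulty lies in the remainder. Let $N$ be the order of the number of
observations from one batch in the kernel window. Averaging reduces the scores
to the order $(mN)^{-1/2}$, but the local remainders are not centered and need
not cancel. Each of them must therefore be bounded at Bahadur's rate
$N^{-3/4}$, in a form that can be summed over a growing number of batches. Such
bounds are usually obtained by controlling a discontinuous score uniformly in
its parameter, because the score must be evaluated at a point that depends on
the data. This leads to the following question:
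\begin{itemize}
\item {\it Can the rate $N^{-3/4}$ be obtained from variances at fixed
parameter values, without any uniform control of the score?}
\end{itemize}
The answer is yes, for the following reason:
\begin{itemize}
\item {\it The local increments of the score depend only on the observations in
a thin strip. Up to an error of the required order, the point where the score
is needed can be computed without those observations.}
\end{itemize}
The rest of this section discusses earlier proofs and fixes notation.
Section~\ref{sec_meth} recalls the estimator and outlines the argument.
Section~\ref{sec_theo} states the theorem and compares it with the original.
The Appendix contains the complete proof.

\subsection{Related works}

For sample quantiles, the representation is due to \citet{Bah}, and the exact
size of its remainder was found by \citet{Kie} and, in mean square, by
\citet{Dut}. \citet{Gho} gave a short proof by monotonicity and second moments.
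The convexity method of \citet{Pol} and \citet{HP} plays the same role in
regression. These short proofs yield a remainder $o_p(N^{-1/2})$, which is not
enough here.

The regression proofs known to us that reach the exponent $3/4$ control a
process uniformly. \citet{Cha} and \citet{Hon} use discretization and
Bernstein's inequality for local polynomial estimators. The simplest argument
of this kind that we know is that of \citet{Nie} for parametric convex
$M$-estimators. It bounds the subgradient on an increasingly fine grid by an
exponential inequality, and interpolates by convexity. \citet{GS} use a maximal
inequality under bracketing entropy. More recently, \citet{FGW} use a
Koml\'os--Major--Tusn\'ady coupling, and \citet{CW} bracket the indicators and
count the exactly fitted observations. \citet{CL} quote the representation of
\citet{GS}, and take the bias from that paper and from \citet{FHT}. The result
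of \citet{GS} is also uniform in the location, the quantile level and the
bandwidth. We neither need nor reprove that uniformity.

Two of our ingredients have clear precedents. Lemma~\ref{lem_four} is a
subgradient version, with finitely many test points, of the ``nearness of
argmins'' lemma of \citet{HP}; the use of subgradients follows \citet{Nie}.
Splitting a sample according to membership in a small set is a familiar device
for local empirical processes \citep[see, e.g.,][]{EM}. Moreover, the
asymptotic independence of the linear term and the local fluctuation is visible
in second-order limit laws \citep{Kie,Kni}. What we have not found in the
literature is the use of an exact, finite-sample form of this independence in
place of the uniform bound.

\subsection{Our main contributions}

We prove Theorem~1 of \citet{CL} without quoting any result on quantile
regression. The proof has the following features:
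\begin{itemize}
\item[1)] {\it Elementary tools}. The representation needs only Taylor's
formula, the subgradient inequality and the inequalities of Markov and
Chebyshev. The Lindeberg theorem then gives the normal limit.
\item[2)] {\it Fewer steps}. There is no grid, no preliminary consistency or
rate for the estimator, and no approximate estimating equation. One convexity
lemma gives both the bias and the stochastic expansion.
\item[3)] {\it A sharper remainder}. The factor $(\log n)^{3/4}$ of the
original bound is removed, and an explicit tail bound justifies the summation
over batches.
\item[4)] {\it The exact scope of the normal limit}. We obtain a normal limit
under the original assumptions alone, and characterize when the original
centering and variance may be used in it.
\end{itemize}

\subsection{Notations}

We write $f_Z$ and $F_Z$ for the density and distribution function of $Z$, and
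$\|\cdot\|_p$ for the $\ell_p$ norm of a weight vector. On $\R^2$, $|\cdot|$ is
the Euclidean norm, $e_1,e_2$ are the coordinate vectors, and $I_2$ is the
identity matrix. The relation $a_n\asymp b_n$ means that $a_n/b_n$ is bounded
away from $0$ and $\infty$. The statement $R=O_p(a_n)+o(b_n)$ means that $|R|$
is at most the sum of an $O_p(a_n)$ variable and a nonrandom $o(b_n)$ sequence.
Positive constants $c,C$ may change from line to line. They depend only on the
model, the kernel, the point $x$ and the constants in the assumptions.

\section{Methodology}\label{sec_meth}

\subsection{Model and data sets}

The model is
\[
Y=m(X)+\sigma(X)\eps,
\]
where $X\in[0,1]$, and $\eps$ is independent of $X$ with mean $0$ and variance
$1$. There are $n$ independent copies of $(X,Y)$, stored in batches
$\mathcal D_i=\{(X_{ik},Y_{ik})\}_{k=1}^{n_i}$, $i=1,\dots,m$. As in
\citet{CL}, $m(\cdot)$ is the regression function, while $m$ alone is the
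number of batches.

\subsection{Quantile-matched composite estimator}

Put $\psi_\tau(y)=\tau-I(y<0)$, $\rho_\tau(y)=y\psi_\tau(y)$ and
$K_h(t)=K(t/h)/h$. The local estimator $\widehat m_i(x;\tau,h)$ is the
intercept $a$ of any measurably chosen minimizer $(a,b)$ of
\[
\sum_{k=1}^{n_i}\rho_\tau\bigl(Y_{ik}-a-b(X_{ik}-x)\bigr)K_h(X_{ik}-x).
\]
Given nonrandom levels $\tau_{ij}$, bandwidths $h_{ij}$ and weights
$\bw=(\omega_{ij})$, the global estimator is
\[
\widehat m(x)=\sum_{i=1}^m\sum_{j=1}^J\omega_{ij}\,
\widehat m_i(x;\tau_{ij},h_{ij}).
\]
With $q_{ij}=F_\eps^{-1}(\tau_{ij})$, the weights are matched to the levels by
\begin{equation}\label{eq_match}
\sum_{i,j}\omega_{ij}=1,\qquad \sum_{i,j}\omega_{ij}q_{ij}=0 .
\end{equation}

\subsection{Outline of the argument}

Consider one batch. Let $S$ be the usual linear approximation to the estimation
error, and let $D(t)$ be the centered increment of the score when the parameter
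moves by $t$ from its population value. For $|t|\le r$, $D(t)$ involves only
the observations in a strip of width of order $r$, and its variance is
$O(r/N)$. We would like to use this variance at points near $S$, but $S$ and
$D$ are dependent.

So we replace each observation in the strip by a fresh one from outside it, and
recompute the centered linear term. The result $S'$ is exactly independent of
$D$, and $S-S'$ also has variance $O(r/N)$. Thus the score is linear at any
prescribed point near $S'$, up to an error of order $\sqrt{r/N}$, and four such
points trap the minimizer of a convex function. Since $S$ is of order
$N^{-1/2}$, we can take $r$ of that order, and the error is of order
$N^{-3/4}$. The redrawing occurs only in the proof; the estimator is unchanged.

\section{Theoretical Properties}\label{sec_theo}

\subsection{Regularity conditions}

The following are Assumptions 1--4 of \citet{CL}, without three requirements
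that we do not use: the Lipschitz condition on $K$, the lower bound on $K$ near
zero, and the bound on the weights.

\begin{assumption}\label{as_f}
On an open interval $I_x\subseteq[0,1]$, the functions $f_X$, $m(\cdot)$ and
$\sigma$ are twice continuously differentiable, and $f_X,\sigma>0$. The density
$f_\eps$ is positive on $\R$ and has a bounded continuous derivative.
\end{assumption}

\begin{assumption}\label{as_K}
$K$ is a bounded, compactly supported probability density with
$\int uK(u)\,du=0$.
\end{assumption}

\begin{assumption}\label{as_w}
Condition \eqref{eq_match} holds, and
$\tau_{ij}\in[\delta_\tau,1-\delta_\tau]$ for a fixed $\delta_\tau>0$. The
eigenvalues of the matrices
\[
\bR_i=\left[\frac{\tau_{ij}\wedge\tau_{ij'}-\tau_{ij}\tau_{ij'}}
{f_\eps(q_{ij})f_\eps(q_{ij'})}\right]_{j,j'=1}^J
\]
lie in a fixed interval $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$.
\end{assumption}

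\begin{assumption}\label{as_n}
Uniformly in $i$ and $j$, $n_i\asymp n^s$ and $h_{ij}\asymp n^{-s\nu}$, where
$2/3<s\le1$ and $0<\nu<3-2/s$.
\end{assumption}

Being a Lipschitz density, $f_\eps$ is bounded. All entries of $\bR_i$ are thus
at least some $c>0$, so that $cJ\le\lambda_{\max}$ and $J$ is bounded. Put
$\bar h=n^{-s\nu}$ and $N=n^{s(1-\nu)}$. Since $m\asymp n^{1-s}$, and
$\nu<3-2/s$ is equivalent to $2(1-s)<s(1-\nu)$, we have
\begin{equation}\label{eq_orders}
\bar h\to0,\qquad n_ih_{ij}\asymp N,\qquad m^2/N\to0,\qquad
\|\bw\|_2\le\|\bw\|_1\le C\sqrt m\,\|\bw\|_2 .
\end{equation}

\subsection{Asymptotic properties}

Fix $x\in I_x$. Let $(a_{ij}^*,b_{ij}^*)$ minimize
$\E[\rho_{\tau_{ij}}(Y-a-b(X-x))K_{h_{ij}}(X-x)]$; for large $n$ this pair
exists and is unique, by Lemma~\ref{lem_pop}. The scores are
\begin{align*}
\phi_{ij}&=\frac1{n_iv_{ij}}\sum_{k=1}^{n_i}
\psi_{\tau_{ij}}\bigl(Y_{ik}-a_{ij}^*-b_{ij}^*(X_{ik}-x)\bigr)
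K_{h_{ij}}(X_{ik}-x),\\
v_{ij}&=\int K(u)\frac{f_X(x+h_{ij}u)}{\sigma(x+h_{ij}u)}\,
f_\eps\!\left(\frac{a_{ij}^*-m(x+h_{ij}u)}{\sigma(x+h_{ij}u)}\right)du .
\end{align*}
With $\mu_2=\int u^2K(u)\,du$ and
$\beta(x,\tau)=\frac{\mu_2}2\{m''(x)+\sigma''(x)F_\eps^{-1}(\tau)\}$, the bias
and variance of \citet{CL} are
\[
B=\sum_{i,j}\omega_{ij}h_{ij}^2\beta(x,\tau_{ij}),\qquad
\Sigma=\frac{\sigma^2(x)}{f_X(x)}\sum_{i,j,j'}
\frac{\omega_{ij}\omega_{ij'}}{n_i}(\bR_i)_{jj'}
\frac{\int K^2}{\sqrt{h_{ij}h_{ij'}}}.
\]
We also introduce the nonrandom quantities
\[
B^*=\sum_{i,j}\omega_{ij}a_{ij}^*-m(x),\qquad
\Sigma^*=\frac{\sigma^2(x)}{f_X(x)}\sum_{i,j,j'}
\frac{\omega_{ij}\omega_{ij'}}{n_i}(\bR_i)_{jj'}
\int K_{h_{ij}}K_{h_{ij'}} .
\]

\begin{theorem}\label{thm_main}
Let Assumptions \ref{as_f}--\ref{as_n} hold, and let $x\in I_x$.
\begin{itemize}
\item[(i)] The global estimator satisfies
\begin{equation}\label{eq_rep}
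\widehat m(x)=m(x)+B+\sum_{i,j}\omega_{ij}\phi_{ij}+R,
\end{equation}
where
$R=O_p\bigl(\|\bw\|_1n^{-\frac34s(1-\nu)}\bigr)
+o\bigl(\|\bw\|_1n^{-2s\nu}\bigr)$.
\item[(ii)] We have $B^*=B+o(\|\bw\|_1n^{-2s\nu})$ and
\[
\frac{\widehat m(x)-m(x)-B^*}{\sqrt{\Sigma^*}}\overset d\to\mathcal N(0,1).
\]
\item[(iii)] Consequently,
\begin{equation}\label{eq_clt}
\frac{\widehat m(x)-m(x)-B}{\sqrt\Sigma}\overset d\to\mathcal N(0,1)
\end{equation}
holds if and only if $\Sigma^*/\Sigma\to1$ and $(B^*-B)/\sqrt\Sigma\to0$. In
particular, it holds when $h_{i1}=\dots=h_{iJ}$ for each $i$ and $s\nu\ge1/5$.
\end{itemize}
\end{theorem}

\begin{remark}
By \eqref{eq_orders}, part (i) implies the original representation, whose
stochastic remainder is
$O_p(\|\bw\|_2\sqrt m(\log n)^{3/4}n^{-3s(1-\nu)/4})$. We have made two points
of the original statement explicit. First, it is worded for $x\in[0,1]$, but
must be read for $x\in I_x$, since nothing is assumed elsewhere and $f_X$ may
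vanish there. Second, the residual in its score is written
$Y_{ik}-Q^*_{Y,h}(\tau|X_{ik})$. We take the second term to be the population
line fitted at $x$ and evaluated at $X_{ik}$. This is the definition in
\citet[(3.4)--(3.5)]{GS}, from which the score is taken, and it gives the
identity $\E\phi_{ij}=0$ that \citet{CL} assert and use.
\end{remark}

\begin{remark}
\citet{CL} state \eqref{eq_clt} without a further condition. The last sentence
of (iii) covers the bandwidths that they recommend, which are constant within
each batch and of order $n^{-1/5}$. However, each of the two conditions in
(iii) can fail under their assumptions. Take one batch, $X$ uniform, $\eps$
standard normal, $\sigma\equiv1$, $x=1/2$ and the Epanechnikov kernel.

(a) Let $J=1$, $\tau=1/2$, $h=n^{-1/7}$ and $m(t)=|t-1/2|^{5/2}$. Then $B=0$,
while \eqref{eq_Gamma} and \eqref{eq_star} below give
$B^*=h^{5/2}\int|u|^{5/2}K(u)\,du+O(h^3)$. Hence
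$(B^*-B)/\sqrt\Sigma\asymp\sqrt{nh^6}\to\infty$.

(b) Let $m(\cdot)\equiv0$ and $J=2$, with levels $1/4$ and $3/4$, equal weights,
and bandwidths $h=n^{-1/5}$ and $2h$. The functions $K_h$ and $K_{2h}$ are not
proportional, so the Cauchy--Schwarz inequality gives
$\int K_hK_{2h}<\int K^2/\sqrt{2h^2}$. Hence $\Sigma^*/\Sigma$ is a constant
smaller than $1$.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Bahadur(1966)]{Bah}
R.~R. Bahadur. A note on quantiles in large samples.
\emph{Ann. Math. Statist.}, 37:577--580, 1966.

\bibitem[Chaudhuri(1991)]{Cha}
P.~Chaudhuri. Nonparametric estimates of regression quantiles and their local
Bahadur representation. \emph{Ann. Statist.}, 19:760--777, 1991.

\bibitem[Chen and Lin(2022)]{CL}
Y.~Chen and L.~Lin. Global bias-corrected divide-and-conquer by
quantile-matched composite for general nonparametric regressions.
arXiv:2201.12597, 2022.

\bibitem[Chiang and Wu(2026)]{CW}
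H.~D. Chiang and W.~B. Wu. Bias correction and inference for panel quantile
regression. arXiv:2610.36443, 2026.

\bibitem[Duttweiler(1973)]{Dut}
D.~L. Duttweiler. The mean-square error of Bahadur's order-statistic
approximation. \emph{Ann. Statist.}, 1:446--453, 1973.

\bibitem[Einmahl and Mason(1997)]{EM}
U.~Einmahl and D.~M. Mason. Gaussian approximation of local empirical processes
indexed by functions. \emph{Probab. Theory Related Fields}, 107:283--311, 1997.

\bibitem[Fan et~al.(1994)]{FHT}
J.~Fan, T.-C. Hu, and Y.~K. Truong. Robust non-parametric function estimation.
\emph{Scand. J. Statist.}, 21:433--446, 1994.

\bibitem[Franguridi et~al.(2021)]{FGW}
G.~Franguridi, B.~Gafarov, and K.~W\"uthrich. Conditional quantile estimators:
a small sample theory. arXiv:2011.03073, version of April 2021.

\bibitem[Ghosh(1971)]{Gho}
J.~K. Ghosh. A new proof of the Bahadur representation of quantiles and an
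application. \emph{Ann. Math. Statist.}, 42:1957--1961, 1971.

\bibitem[Guerre and Sabbah(2012)]{GS}
E.~Guerre and C.~Sabbah. Uniform bias study and Bahadur representation for
local polynomial estimators of the conditional quantile function.
\emph{Econometric Theory}, 28:87--129, 2012. Equation numbers refer to
arXiv:1105.5038.

\bibitem[Hjort and Pollard(1993)]{HP}
N.~L. Hjort and D.~Pollard. Asymptotics for minimisers of convex processes.
Preprint, 1993. arXiv:1107.3806.

\bibitem[Hong(2003)]{Hon}
S.-Y. Hong. Bahadur representation and its applications for local polynomial
estimates in nonparametric $M$-regression.
\emph{J. Nonparametr. Stat.}, 15:237--251, 2003.

\bibitem[Kiefer(1967)]{Kie}
J.~Kiefer. On Bahadur's representation of sample quantiles.
\emph{Ann. Math. Statist.}, 38:1323--1342, 1967.

\bibitem[Knight(1997)]{Kni}
K.~Knight. Some limit theory for $L_1$-estimators in autoregressive models
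under general conditions. In \emph{$L_1$-Statistical Procedures and Related
Topics}, IMS Lecture Notes Monogr. Ser. 31, 1997.

\bibitem[Niemiro(1992)]{Nie}
W.~Niemiro. Asymptotics for $M$-estimators defined by convex minimization.
\emph{Ann. Statist.}, 20:1514--1533, 1992.

\bibitem[Pollard(1991)]{Pol}
D.~Pollard. Asymptotics for least absolute deviation regression estimators.
\emph{Econometric Theory}, 7:186--199, 1991.

\end{thebibliography}

\appendix

\section{Lemmas and Proofs}

\begin{lemma}\label{lem_four}
Let $L:\R^2\to\R$ be convex, and let $G(\theta)$ be a subgradient of $L$ at
$\theta$. Suppose that $T\in\R^2$ and $\delta>0$ satisfy
\[
|G(T+\delta e)-\delta e|\le\delta/2\quad\text{for the four vectors }
e\in\{\pm e_1,\pm e_2\}.
\]
Then $L$ attains its minimum, and every minimizer is within $8\delta$ of $T$.
\end{lemma}

\begin{proof}
Let $|w|\ge8\delta$, and choose $e$ with $e^\top w\ge|w|/\sqrt2$. Then
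\[
L(T+w)-L(T+\delta e)\ge G(T+\delta e)^\top(w-\delta e)
\ge\Bigl(\frac1{\sqrt2}-\frac12\Bigr)\delta|w|-\frac32\delta^2>0 .
\]
So $L(T+w)$ exceeds the minimum of the continuous function $L$ on the closed
disc of radius $8\delta$ about $T$.
\end{proof}

The next two lemmas concern one batch, one level
$\tau\in[\delta_\tau,1-\delta_\tau]$ and one bandwidth $h\le h_0$, where $h_0$
is a sufficiently small constant. All bounds are uniform in $\tau$ and in $u$
in the support of $K$. Put
\[
q=F_\eps^{-1}(\tau),\quad Q(\cdot)=m(\cdot)+q\sigma(\cdot),\quad
g=\frac{f_X(x)f_\eps(q)}{\sigma(x)},\quad
z(u)=\bigl(1,\ u/\sqrt{\mu_2}\bigr)^\top .
\]
Then $g\asymp1$ and $\int zz^\top K=I_2$. In the variable $U=(X-x)/h$, every
line can be written uniquely as
\[
\ell_\theta(U)=Q(x)+Q'(x)hU+z(U)^\top\theta,\qquad\theta\in\R^2,
\]
and its intercept is $Q(x)+e_1^\top\theta$. For $Z=(X,Y)$, the convex loss
$\theta\mapsto K(U)\rho_\tau(Y-\ell_\theta(U))/(gh)$ has the subgradient
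\[
\xi_\theta(Z)=\frac{K(U)z(U)}{gh}\bigl\{I(Y<\ell_\theta(U))-\tau\bigr\},
\qquad|\xi_\theta(Z)|\le C/h .
\]
The event $Y<\ell_\theta(U)$ is the event $\eps<q+d_\theta(U)$, where
$d_\theta(u)=\{\ell_\theta(u)-Q(x+hu)\}/\sigma(x+hu)$. By dominated
convergence, the expected loss therefore has the gradient
\begin{equation}\label{eq_Gamma}
\Gamma(\theta)=\E\xi_\theta(Z)
=\frac1g\int K(u)z(u)f_X(x+hu)\bigl\{F_\eps(q+d_\theta(u))-\tau\bigr\}\,du .
\end{equation}

\begin{lemma}\label{lem_pop}
Under Assumptions \ref{as_f} and \ref{as_K}, the expected loss has a unique
minimizer $\theta^*$. It satisfies $\Gamma(\theta^*)=0$, $\theta^*=O(h^2)$ and
$e_1^\top\theta^*=\beta(x,\tau)h^2+o(h^2)$. Moreover, with
$H=\Gamma'(\theta^*)$,
\begin{equation}\label{eq_lin}
H=I_2+O(h),\qquad|\Gamma(\theta^*+t)-Ht|\le C|t|^2\quad(t\in\R^2).
\end{equation}
\end{lemma}

\begin{proof}
Taylor's formula gives $d_0(u)=-Q''(x)h^2u^2/(2\sigma(x))+o(h^2)$, and hence
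\[
-\Gamma(0)=\tfrac12Q''(x)h^2\int u^2z(u)K(u)\,du+o(h^2).
\]
This vector is $O(h^2)$, and its first coordinate is $\beta(x,\tau)h^2+o(h^2)$.
The Jacobian
\[
\Gamma'(\theta)=\frac1g\int K(u)z(u)z(u)^\top
\frac{f_X(x+hu)}{\sigma(x+hu)}f_\eps(q+d_\theta(u))\,du
\]
is positive definite, so the expected loss is strictly convex. It is also
Lipschitz in $\theta$, and $\Gamma'(0)=I_2+O(h)$. Thus, for a constant $C_1$,
\[
|\Gamma(\theta)-\Gamma(0)-\theta|\le C_1h^3
\quad\text{whenever }|\theta|\le|\Gamma(0)|+h^2 .
\]
Lemma~\ref{lem_four}, with $T=-\Gamma(0)$ and $\delta=2C_1h^3\le h^2$, now
yields a minimizer
\begin{equation}\label{eq_star}
\theta^*=-\Gamma(0)+O(h^3).
\end{equation}
The gradient vanishes there, and \eqref{eq_lin} follows because $\Gamma'$ is
Lipschitz.
\end{proof}

Write $Z_1,\dots,Z_{n_i}$ for the batch, and let $\widehat\theta$ minimize its
average loss, so that $\widehat m_i(x;\tau,h)=Q(x)+e_1^\top\widehat\theta$. A
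minimizer exists because this loss is convex, piecewise linear and nonnegative.
Define its subgradient and the linear term by
\[
G(\theta)=\frac1{n_i}\sum_{k=1}^{n_i}\xi_\theta(Z_k),\qquad
S=-H^{-1}G(\theta^*).
\]
The vectors $\xi_{\theta^*}(Z_k)$ are centered, bounded by $C/h$, and nonzero
with probability at most $Ch$. Hence
\begin{equation}\label{eq_S}
\E|G(\theta^*)|^2+\E|S|^2\le\frac C{n_ih}.
\end{equation}

\begin{lemma}\label{lem_key}
Under Assumptions \ref{as_f} and \ref{as_K}, there is a constant $r_0>0$ such
that
\[
\Pb\bigl(|\widehat\theta-\theta^*-S|>9r^{3/2}\bigr)\le\frac C{n_ihr^2}
\qquad\text{for all }0<r\le r_0 .
\]
\end{lemma}

\begin{proof}
\emph{The strip.} The set
\[
A=\bigl\{(X,Y):K(U)>0,\ |Y-\ell_{\theta^*}(U)|\le r|z(U)|\bigr\}
\]
has probability at most $Chr<1$. For $|t|\le r$, the difference
$\xi_{\theta^*+t}-\xi_{\theta^*}$ is bounded by $C/h$ and vanishes outside $A$.
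So the centered increments
\[
D(t)=G(\theta^*+t)-G(\theta^*)-\Gamma(\theta^*+t),\qquad|t|\le r,
\]
satisfy $\E|D(t)|^2\le Cr/(n_ih)$ for each $t$. They are functions of
$V_1,\dots,V_{n_i}$ alone, where $V_k=Z_k$ if $Z_k\in A$, and $V_k$ is a fixed
dummy symbol otherwise. Set $D(t)=0$ for $|t|>r$.

\emph{Redrawing.} If $Z_k\notin A$, let $Z_k'=Z_k$. If $Z_k\in A$, let $Z_k'$
be a fresh independent draw from the law of $Z$ given $Z\notin A$. Whatever the
value of $V_k$, the conditional law of $Z_k'$ is the law of $Z$ given
$Z\notin A$. Since the pairs $(V_k,Z_k')$ are independent, the sample $(Z_k')$
is independent of $(V_k)$. Therefore
\[
S'=-H^{-1}\frac1{n_i}\sum_{k=1}^{n_i}
\bigl\{\xi_{\theta^*}(Z_k')-\E\xi_{\theta^*}(Z_k')\bigr\}
\]
is independent of $D(\cdot)$. Put $\delta=r^{3/2}$ and $t_e=S'+\delta e$ for
$e\in\{\pm e_1,\pm e_2\}$. Then
\begin{equation}\label{eq_two}
\E|D(t_e)|^2\le\frac{Cr}{n_ih},\qquad \E|S-S'|^2\le\frac{Cr}{n_ih}.
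\end{equation}
The first bound follows by conditioning on $S'$. The second holds because
$H(S'-S)$ is the centered average of the independent vectors
$\xi_{\theta^*}(Z_k)-\xi_{\theta^*}(Z_k')$, which are bounded by $C/h$ and
vanish unless $Z_k\in A$.

\emph{Four points.} Note that $r/\delta^2=1/r^2$. By \eqref{eq_S},
\eqref{eq_two} and Chebyshev's inequality, outside an event of probability at
most $C/(n_ihr^2)$ we have
\[
|S|\le r/2,\qquad|S-S'|\le\delta/8,\qquad
|D(t_e)|\le\delta/8\ \text{ for all four }e .
\]
In that case $|t_e|\le r/2+9\delta/8\le r$, if $r_0$ is small. As
$G(\theta^*)=-HS$, the definition of $D$ gives
\[
G(\theta^*+t_e)-\delta e
=D(t_e)+H(S'-S)+\delta(H-I_2)e+\bigl\{\Gamma(\theta^*+t_e)-Ht_e\bigr\}.
\]
By \eqref{eq_lin}, the right side has norm at most
$(1/4+Ch+C\sqrt r\,)\delta$, which is at most $\delta/2$ if $h_0$ and $r_0$ are
small. Lemma~\ref{lem_four}, with $T=\theta^*+S'$, gives
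$|\widehat\theta-\theta^*-S'|\le8\delta$, and so
$|\widehat\theta-\theta^*-S|\le9\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_main}}

\begin{proof}
A subscript $ij$ marks the objects above for batch $i$, level $\tau_{ij}$ and
bandwidth $h_{ij}$. Put $W=\sum_{i,j}\omega_{ij}\phi_{ij}$.

\emph{The representation.} Lemma~\ref{lem_pop} gives, uniformly in $i$ and $j$,
\[
a_{ij}^*=m(x)+\sigma(x)q_{ij}+\beta(x,\tau_{ij})h_{ij}^2+o(\bar h^2).
\]
Hence $B^*=B+o(\|\bw\|_1\bar h^2)$ by \eqref{eq_match}, and also
$v_{ij}=g_{ij}+O(\bar h)$. By definition,
$\phi_{ij}=-(g_{ij}/v_{ij})e_1^\top G_{ij}(\theta_{ij}^*)$, so that
$\widehat m_i(x;\tau_{ij},h_{ij})=a_{ij}^*+\phi_{ij}+\eta_{ij}+\Delta_{ij}$
with
\[
\eta_{ij}=e_1^\top\Bigl(\frac{g_{ij}}{v_{ij}}I_2-H_{ij}^{-1}\Bigr)
G_{ij}(\theta_{ij}^*),\qquad
\Delta_{ij}=e_1^\top(\widehat\theta_{ij}-\theta_{ij}^*-S_{ij}).
\]
The $\eta_{ij}$ are centered, and $\E\eta_{ij}^2\le C\bar h^2/N$ by
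\eqref{eq_lin} and \eqref{eq_S}. Since the batches are independent and $J$ is
bounded, $\sum\omega_{ij}\eta_{ij}=O_p(\|\bw\|_2\bar hN^{-1/2})$.

Lemma~\ref{lem_key} says that $\Pb(|\Delta_{ij}|>y)\le CN^{-1}y^{-4/3}$ for
$0<y\le y_0=9r_0^{3/2}$. Thus
$\Pb(\max_{i,j}|\Delta_{ij}|>y_0)\le Cm/N\to0$, and
\[
\E\bigl(|\Delta_{ij}|\wedge y_0\bigr)
\le N^{-3/4}+\int_{N^{-3/4}}^\infty CN^{-1}y^{-4/3}\,dy\le CN^{-3/4}.
\]
By Markov's inequality, $\sum\omega_{ij}\Delta_{ij}=O_p(\|\bw\|_1N^{-3/4})$.
Altogether,
\begin{equation}\label{eq_exact}
\widehat m(x)=m(x)+B^*+W
+O_p\bigl(\|\bw\|_1N^{-3/4}+\|\bw\|_2\bar hN^{-1/2}\bigr).
\end{equation}
Comparing $\bar h$ with $N^{-1/4}$ shows that
$\bar hN^{-1/2}\le N^{-3/4}+\bar h^3$, and a term $O_p(\|\bw\|_1\bar h^3)$ is
at most $\|\bw\|_1\bar h^{5/2}$ with probability tending to one. This proves
(i).

\emph{The normal limit.} Grouped by observation, $W$ is a sum of $n$
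independent centered variables, each bounded by $C\|\bw\|_2/N$. Where
$K_{h_{ij}}(X-x)>0$, the factor $\psi_{\tau_{ij}}$ in $\phi_{ij}$ equals
$\tau_{ij}-I\{F_\eps(\eps)<p_{ij}(X)\}$ with $p_{ij}(X)=\tau_{ij}+O(\bar h^2)$,
because $d_{\theta^*}=O(h^2)$. Given $X$, the product of two such factors
therefore has mean
$\tau_{ij}\wedge\tau_{ij'}-\tau_{ij}\tau_{ij'}+O(\bar h^2)$. Consequently,
\begin{align*}
\operatorname{Var}W
&=\sum_{i,j,j'}\frac{\omega_{ij}\omega_{ij'}}{n_iv_{ij}v_{ij'}}
\int K_{h_{ij}}(t)K_{h_{ij'}}(t)f_X(x+t)
\bigl\{\tau_{ij}\wedge\tau_{ij'}-\tau_{ij}\tau_{ij'}+O(\bar h^2)\bigr\}\,dt\\
&=\Sigma^*+O\bigl(\bar h\|\bw\|_2^2/N\bigr).
\end{align*}
With the vectors $w_i(t)=(\omega_{ij}K_{h_{ij}}(t))_{j=1}^J$,
Assumption~\ref{as_w} gives
\[
\Sigma^*=\frac{\sigma^2(x)}{f_X(x)}\sum_i\frac1{n_i}
\int w_i(t)^\top\bR_iw_i(t)\,dt
\asymp\sum_{i,j}\frac{\omega_{ij}^2}{n_ih_{ij}}\asymp\frac{\|\bw\|_2^2}N .
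\]
So $W/\sqrt{\Sigma^*}$ has variance tending to $1$, and its summands are
bounded by $CN^{-1/2}\to0$. By the Lindeberg theorem it converges in
distribution to $\mathcal N(0,1)$. After division by $\sqrt{\Sigma^*}$, the
remainder in \eqref{eq_exact} is $O_p(\sqrt mN^{-1/4}+\bar h)=o_p(1)$, by
\eqref{eq_orders}. This proves (ii).

\emph{The original normalization.} If $\zeta_n$ is the statistic in (ii), the
statistic in \eqref{eq_clt} is
$\sqrt{\Sigma^*/\Sigma}\,\zeta_n+(B^*-B)/\sqrt\Sigma$. By the convergence of
types theorem, for $\zeta_n\overset d\to\mathcal N(0,1)$ and constants
$\alpha_n>0$ and $\gamma_n$, the variable $\alpha_n\zeta_n+\gamma_n$ has the
same limit if and only if $\alpha_n\to1$ and $\gamma_n\to0$. This is the
equivalence in (iii). Finally, if each batch uses one bandwidth, then
$\Sigma=\Sigma^*$ and
\[
\frac{B^*-B}{\sqrt\Sigma}=o\bigl(\sqrt{mN}\,\bar h^2\bigr)
=o\bigl(n^{(1-5s\nu)/2}\bigr),
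\]
which tends to zero when $s\nu\ge1/5$.
\end{proof}

\end{document}
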